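# Exact Worst-Case Accuracy and Convergence Rate of Velocity-Free Control of a Triaxial Rigid Body from Noisy Attitude Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a rigid body can be observed and controlled from periodic attitude samples with bounded noise. The inertia is known, there is no disturbance, the torque is unconstrained, and the initial angular speed has a known bound $W$. If the three principal moments are distinct, the infimal worst-case angular velocity error at a prescribed time preceded by $N$ samples is exactly $WP_N^{1/3}$. Here $P_N$ is the largest probability that $N$ randomly rotated uncertainty sets of the sensor have a common point. It has a closed form when each sample is a rotation with error at most $\nu<\pi/2$. For that sensor, sampling period $h$ and any $\kappa>1$, the supremum of the rates $\ell$ at which such a body can be detumbled inside an envelope $cW^\kappa e^{-\ell t}+\xi^\infty$, with $c$ and $\xi^\infty>0$ independent of $W\ge1$, is $\frac{\kappa}{3h}\ln\frac{\pi}{\nu-\sin\nu}$. If two moments coincide, the error at time $t$ is at least $\min\{W,\nu/t\}$.

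## I. Introduction

A vehicle that has lost its gyroscopes must infer its angular velocity from attitude sensors. Observers for this task go back to Salcudean [2], and later designs work directly on the rotation group [3] or use a single measured direction [4]. Hashim [1] combined a velocity-free observer and controller with the prescribed performance functions (PPFs) of Bechlioulis and Rovithakis [5]. That design assigns exponentially shrinking envelopes to attitude errors and aims at asymptotic convergence of the angular velocity errors. It is analyzed in continuous time without noise and simulated with noisy samples. Velocity-free funnel control from sampled positions has since been studied for Euler–Lagrange systems [6].

These works give sufficient conditions for particular designs. They leave open how much performance the sensor permits. The best worst-case accuracy is known for differentiating a noisy sampled scalar signal [7], which the estimator cannot influence. Data-rate theorems relate exponential estimation rates to channel capacity, sharply for linear plants [8] and through lower bounds for nonlinear ones [9]. They allow an encoder that sees the plant output before it is corrupted. An attitude sensor has no such encoder, so any coding must be done by a torque chosen without knowledge of the state.

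This paper shows that the Euler equations can do this coding without loss. For known inertia, no disturbance, unconstrained torque, bounded noise and a known initial speed bound $W$, the contributions are the following.

1. Lower bounds on the attitude and angular velocity errors are proved for every deterministic observer-based controller and every inertia matrix (Theorem 1).
2. For distinct principal moments, one controller approaches both bounds at any prescribed time, with no loss in the constants (Theorem 2).
3. For distinct principal moments, the supremal decay rate of a detumbling PPF with initial width of order $W^\kappa$ is determined for every $\kappa>1$ (Theorem 3).

The volume argument follows the data-rate literature and Shannon's zero-error theory [10]. The steering lemma uses the Lie-algebraic method of ensemble control [11], [12], [13]. Its closest precedents are small-time controllability on Hamiltonian diffeomorphisms [14] and controllability on volume-preserving diffeomorphisms of a torus [15], where small-time controllability fails. The probe uses Steinhaus's construction of independent functions from a space-filling curve [16].

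Section II gives the model, Section III the lower bounds, and Section IV the matching controllers. Section V evaluates the formulas and Section VI concludes.

## II. Problem Formulation

### A. Preliminaries

Write $[a]_\times b=a\times b$. Let $e_1,e_2,e_3$ be the standard basis and $B_W=\{x\in\mathbb R^3:\|x\|\le W\}$. The bi-invariant distance $d(R,S)$ on $\mathbb{SO}(3)$ is the rotation angle of $R^\top S$. The Haar probability measure is $\mu$, and a *uniform* rotation has law $\mu$.

Let $\mathcal G$ be the group of maps
$$\Phi=(\phi,g):\ (R,x)\mapsto(Rg(x),\phi(x))$$
of $\mathbb{SO}(3)\times\mathbb R^3$, where $\phi$ is a smooth diffeomorphism of $\mathbb R^3$ with $\det D\phi=1$ and $g:\mathbb R^3\to\mathbb{SO}(3)$ is smooth. Convergence of maps and fields means uniform convergence of all derivatives on compact sets.

The vector field $\dot x=v(x)$, $\dot R=R[a(x)]_\times$ is denoted by $(v,a)$, and the flow of a field $Z$ by $e^{sZ}$. The Lie bracket is
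$$[(v,a),(w,b)]=(Dw\,v-Dv\,w,\ Db\,v-Da\,w+a\times b).$$

### B. Measurements and Dynamics

In principal axes, the body obeys
$$\dot R=R[\Omega]_\times,\qquad J\dot\Omega=[J\Omega]_\times\Omega+\tau, \tag{1}$$
where $J=\operatorname{diag}(J_1,J_2,J_3)>0$ is known. The initial attitude is arbitrary, and $\Omega(0)\in B_W$ for a known $W>0$. The drift is $F=(f(x),x)$, where
$$f(x)=(\sigma_1x_2x_3,\ \sigma_2x_3x_1,\ \sigma_3x_1x_2),\qquad \sigma_1=(J_2-J_3)/J_1,$$
and $\sigma_2,\sigma_3$ are defined cyclically. The body is *triaxial* if the $J_i$ are distinct, that is, if all $\sigma_i\ne0$.

Solutions exist for every integrable torque, since $\|J\Omega\|$ changes at a rate of at most $\|\tau\|$. Because $\operatorname{div}f=0$, the *flow map* of any such torque belongs to $\mathcal G$.

At the times $kh$, $k\ge0$, the sensor returns an arbitrary reading
$$y_k\in\mathcal U R(kh), \tag{2}$$
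where $\mathcal U\subset\mathbb R^{n\times3}$ is a known nonempty compact set. This covers both forms of measurement in [1], with bounded noise.

- *Vector sensor:* $b_i=R^\top r_i+n_i$ with $\|n_i\|\le\nu_i$. The reading has rows $b_i^\top$, and $\mathcal U$ consists of the matrices whose $i$th row is within $\nu_i$ of $r_i^\top$.
- *Quaternion sensor:* a reconstructed rotation with $d(y_k,R(kh))\le\nu$, where $0<\nu<\pi/2$. Here $\mathcal U$ is the ball of radius $\nu$ about $I$ in $\mathbb{SO}(3)$.

Readings lie in the compact set $\mathcal Y=\mathcal U\,\mathbb{SO}(3)$. The attitudes compatible with $y\in\mathcal Y$ form the set
$$C(y)=\{R:yR^\top\in\mathcal U\},\qquad C(yS)=C(y)S\quad\text{for } S\in\mathbb{SO}(3). \tag{3}$$

A *controller* is any rule that assigns to $(y_0,\dots,y_k)\in\mathcal Y^{k+1}$ an integrable torque and estimates $\hat R,\hat\Omega$ on $(kh,(k+1)h]$. Thus the torque may vary between samples, and $N=\lceil t/h\rceil$ readings are in use at time $t>0$. A *run* is an admissible initial state together with readings that satisfy (1)–(2) in closed loop.

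For a given reference $(R_d,\Omega_d)$, the tracking errors are $d(R,R_d)$ and $\|\Omega-\Omega_d\|$. The observation errors are $d(R,\hat R)$ and $\|\Omega-\hat\Omega\|$. A worst-case error is a supremum over runs.

## III. Limits of Guaranteed Performance

Let $G_0,G_1,\dots$ be independent uniform rotations. Define
$$\rho=\sup_{y\in\mathcal Y}\min_S\max_{R\in C(y)}d(R,S),\qquad p=\max_{y\in\mathcal Y}\mu(C(y)),$$
$$P_N=\max_{y_0,\dots,y_{N-1}\in\mathcal Y}\Pr\Big[\bigcap_{k<N}C(y_k)G_k\ne\emptyset\Big].$$

**Assumption 1.** Throughout, $0<p<1$.

Let $C_\delta(y)$ be the closed $\delta$-neighborhood of $C(y)$. Define $p(\delta)$ and $P_N(\delta)$ with $C_\delta$ in place of $C$.

**Lemma 1.** *These maxima are attained, and $P_N(\delta)\to P_N$ as $\delta\downarrow0$. Moreover, $P_N\ge p^{N-1}$ and $P_N^{1/N}\to p$.*

*Proof.* By compactness, the condition $\bigcap_kC_\delta(y_k)G_k\ne\emptyset$ is closed in $(\delta,(y_k),(G_k))$. By Fatou's lemma, its probability is upper semicontinuous in $(\delta,(y_k))$. It is also nondecreasing in $\delta$. Compactness of $\mathcal Y^N$ gives attainment and $P_N(\delta)\to P_N$. The same argument applies to $p(\delta)$.

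Take every $y_k$ equal to a maximizer $y$ of $\mu(C(y))$, and fix $S\in C(y)$. The point $SG_0$ lies in all the sets $C(y)G_k$ with probability $p^{N-1}$. Hence $P_N\ge p^{N-1}$.

Conversely, fix a $\delta$-net of $\mathbb{SO}(3)$ with $M_\delta$ points. If the sets $C(y_k)G_k$ intersect, some net point lies in every $C_\delta(y_k)G_k$. Hence $P_N\le M_\delta\,p(\delta)^N$. Take $N$th roots, let $N\to\infty$, and then let $\delta\downarrow0$. ∎

For the quaternion sensor, $P_N$ reduces to a spherical cap probability, for which [17] gives an integral formula. The next form follows from classical integral geometry.

**Lemma 2.** *For the quaternion sensor, $\rho=\nu$, $p=(\nu-\sin\nu)/\pi$, and*
$$P_N=Np^{N-1}+\frac2\pi N(N-1)\sin\nu\,\sin^2\frac\nu2\;p^{N-2}+\binom N3\sin^6\frac\nu2\;p^{N-3}. \tag{4}$$

*Proof.* The set $C(y)$ is a ball of radius $\nu$. It lifts to two antipodal caps of radius $\nu/2$ in $\mathbb S^3$, which gives $p$. It cannot fit in a ball of smaller measure, so $\rho=\nu$.

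Lift $N$ uniform centers to independent uniform quaternions. The balls intersect exactly when the caps intersect for some choice of signs of the last $N-1$ quaternions. At most one choice works, because $\nu<\pi/2$. So $P_N$ is $2^{N-1}$ times the probability that $N$ uniform caps intersect.

For a closed spherically convex set $K$ in an open hemisphere, put $\Pi_K(z)=\sum_{j=0}^3v_j(K)z^{3-j}$, where the $v_j$ are the spherical intrinsic volumes. The kinematic and Gauss–Bonnet formulas [18, Sec. 6.5] state that, for uniform $\Theta\in\mathbb{SO}(4)$,
$$\mathbb E\,\Pi_{K\cap\Theta L}\equiv\Pi_K\Pi_L\pmod{z^4},\qquad 2v_0(K)+2v_2(K)=\mathbf 1_{K\ne\emptyset}.$$
A cap of radius $\nu/2$ has
$$2\Pi(z)=p+z\sin^2\tfrac\nu2+z^2\tfrac2\pi\sin\nu+z^3\cos^2\tfrac\nu2 .$$
Therefore $P_N$ is the sum of the coefficients of $z$ and $z^3$ in $(2\Pi)^N$. This is (4). ∎

**Theorem 1.** *Consider (1)–(2) with any inertia matrix and any controller. Let $t>0$ and $N=\lceil t/h\rceil$. For both observation and tracking, the following hold at time $t$.*

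1. *The worst-case attitude error is at least $\rho$.*
2. *The worst-case angular velocity error is at least $WP_N^{1/3}$.*
3. *If two principal moments coincide and some $C(y)$ contains a ball of radius $\nu$, the worst-case angular velocity error is also at least $\min\{W,\nu/t\}$.*

*Proof.* The readings $y_0,\dots,y_{k-1}$ determine the flow map $(\phi_k,g_k)$ on $[0,kh]$, with $g_0=I$. The readings $y_0,\dots,y_{N-1}$ determine the flow map $(\phi,g)$ on $[0,t]$ and the estimates at time $t$.

1) Fix $y\in\mathcal Y$, take $\Omega(0)=0$, and define $y_k=yg_k(0)$ recursively. By (3), these readings are admissible for every $R(0)\in C(y)$. The attitudes at time $t$ then fill $C(y)g(0)$, while the estimate and the reference are single points. Taking the supremum over $y$ gives $\rho$.

2) Let $a_0,\dots,a_{N-1}\in\mathcal Y$ attain $P_N$. For compact $K\subset\mathbb{SO}(3)$, put
$$V_j(K)=\Pr\Big[K\cap\bigcap_{j\le k<N}C(a_k)G_k\ne\emptyset\Big].$$
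Given $y_0,\dots,y_{j-1}$, the initial attitudes compatible with $\Omega(0)=x$ form the set
$$K_j(x)=\bigcap_{k<j}C(y_k)g_k(x)^\top,\qquad K_0(x)=\mathbb{SO}(3).$$
We choose the readings inductively so that
$$\int_{B_W}V_j(K_j(x))\,dx\ge P_N\operatorname{vol}B_W. \tag{5}$$
For $j=0$ this is an equality. Suppose it holds for $j$. The choice $y_j=a_jS$ gives
$$K_{j+1}(x)=K_j(x)\cap C(a_j)Sg_j(x)^\top .$$
The map $g_j$ does not depend on $S$. If $S$ is uniform, then so is $Sg_j(x)^\top$, and the mean of $V_{j+1}(K_{j+1}(x))$ equals $V_j(K_j(x))$. The integrand is upper semicontinuous in $(x,S)$, so Fubini's theorem applies. Some $S$ therefore gives (5) for $j+1$.

For $j=N$, (5) says that $X=\{x\in B_W:K_N(x)\ne\emptyset\}$ has volume at least $P_N\operatorname{vol}B_W$. Every point of $\phi(X)$ is the velocity at time $t$ of a run with these readings. Since $\phi$ preserves volume, $\phi(X)$ lies in no ball of radius less than $WP_N^{1/3}$.

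3) Suppose $J_1=J_2$, so that $\sigma_3=0$ and $\sigma_2=-\sigma_1$. Put $w=\min\{W,\nu/t\}$. Start two solutions at the same attitude with velocities $\pm we_1$. Under a common torque their third velocity components agree, and their velocity difference rotates with constant norm $2w$.

Up to time $t$, their attitudes are thus at distance at most $2\nu$ and lie in a common ball of radius $\nu$. By (3), every such ball lies in some $C(y)$. Inductively, both solutions can receive the same readings and hence the same torque. One of them has error at least $w$ at time $t$. ∎

**Remark 1.** The velocity errors used in [1] have norms $\|R\Omega-R_d\Omega_d\|$ and $\|R\Omega-\hat R\hat\Omega\|$. They equal ours when $\Omega_d=\hat\Omega=0$. In general, their worst-case values are at least $Wp^{N/3}$. Indeed, averaging over $S$ as above retains at each sample a fraction $p$ of the measure of the compatible states in $\mathbb{SO}(3)\times B_W$. Both the flow and the map $(R,\Omega)\mapsto(R,R\Omega)$ preserve that measure.

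## IV. Observer-based Controllers Attaining the Limits

### A. Steering All Initial States with One Torque

In this subsection the body is triaxial. We use three known facts.

- **(F1)** Flows depend continuously on their fields. Fast switching among finitely many fields approximates the flow of any bounded, time-varying, nonnegative combination of them. Both statements hold uniformly in time on compact sets where the limiting flow exists [19, Ch. 8].
- **(F2)** Let $Z_1,\dots,Z_s$ be smooth fields, bounded with all their derivatives. The flow of a time-varying combination of finitely many of their iterated brackets is approximated by flows of $\sum u_i(t)Z_i$, in any $C^r$ norm on any compact set and uniformly on the time interval [12, Thm. 3].
- **(F3)** If the Lie algebra generated by a family of fields spans every tangent space of a finite-dimensional manifold, then the set reachable from any point by concatenating their forward flows has nonempty interior (Krener's theorem [19, Ch. 8]).

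Regard $\mathbb{SL}(3)\times\mathbb{SO}(3)$ as the subgroup of $\mathcal G$ with linear $\phi$ and constant $g$. Put $A_ix=\partial_if(x)$ and
$$Y_i=[(e_i,0),F]=(A_ix,e_i).$$
The *six terms* of $F$ are $(\sigma_1x_2x_3e_1,0)$, its two cyclic analogues, and the three fields $(0,x_ie_i)$.

**Lemma 3.** *The $Y_i$ generate the Lie algebra of $\mathbb{SL}(3)\times\mathbb{SO}(3)$. The Lie algebra $\mathfrak L$ generated by $F$ and the fields $(e_i,0)$ contains every polynomial field $(v,a)$ with $\operatorname{div}v=0$.*

*Proof.* In terms of the matrix units $E_{ij}$,
$$A_3=\sigma_1E_{12}+\sigma_2E_{21},\qquad A_1A_2-A_2A_1=\sigma_3(\sigma_2E_{21}-\sigma_1E_{12}).$$
These identities and their cyclic versions show that the $A_i$ generate $\mathfrak{sl}(3)$. So the algebra generated by the $Y_i$ projects onto both $\mathfrak{sl}(3)$ and $\mathfrak{so}(3)$. The kernel of the second projection is an ideal of $\mathfrak{sl}(3)$ of dimension at least five. By simplicity it is all of $\mathfrak{sl}(3)$, which proves the first claim. It follows that $\mathfrak L$ is invariant under $\mathbb{SL}(3)\times\mathbb{SO}(3)$, because polynomial fields of bounded degree form a finite-dimensional representation.

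Bracketing with $(\operatorname{diag}(1,2,-3)x,0)$ multiplies the six terms of $F$ by the distinct numbers $-2,-4,6,1,2,-3$. Hence each term belongs to $\mathfrak L$. By invariance, so does every $(0,x_ie_j)$. The identity
$$[(0,\alpha e_1),(0,\beta e_2)]=(0,\alpha\beta e_3)$$
for scalar functions $\alpha,\beta$, together with its cyclic versions, gives all polynomial fields $(0,a)$.

For the fields $(v,0)$, omit the second entry. We have $[x_2e_3,x_2x_3e_1]=x_2^2e_1$, and invariance then gives $x_3^2e_2\in\mathfrak L$. Bracketing $x_2^ke_1$ with $x_3^2e_2$ a total of $k$ times gives $k!\,x_3^{2k}e_1$. Brackets with constants lower the exponent. By invariance, $\mathfrak L$ contains $(b^\top x)^kc$ for all $k\ge0$ and $b\perp c$.

These shear fields span the divergence-free polynomial fields, as observed by Andersén [20]. Indeed, such a field is the curl of a polynomial field. The latter is a sum of fields $(b^\top x)^{k+1}c'$, whose curls are $(k+1)(b^\top x)^k\,b\times c'$. ∎

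**Lemma 4.** *For every $T>0$, the flow maps of piecewise constant torques of duration $T$ are dense in $\mathcal G$.*

*Proof.* Let $\mathcal A\subset\mathcal G$ consist of the limits of flow maps of piecewise constant torques whose durations tend to zero. It is closed, and it is closed under composition. Call a complete field $Z$ *available* if $e^{sZ}\in\mathcal A$ for all $s\ge0$.

By (F1), a complete sum of available fields is available. A complete field $Z$ is also available if
$$\delta_n(\Phi_n)_*F\to Z,\qquad \delta_n\downarrow0,\qquad \Phi_n^{\pm1}\in\mathcal A, \tag{6}$$
because then $\Phi_n\circ e^{s\delta_nF}\circ\Phi_n^{-1}\to e^{sZ}$.

*Step 1: affine maps.* The flow map of the torque $Jc/\delta$ applied for time $\delta$ tends to the translation $x\mapsto x+c$ as $\delta\downarrow0$. So translations belong to $\mathcal A$. Since $f(x\pm ne_i)=f(x)\pm nA_ix$, translations and $\delta_n=1/n$ in (6) make $\pm Y_i$ available. By Lemma 3 and connectedness, $\mathbb{SL}(3)\times\mathbb{SO}(3)\subset\mathcal A$.

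*Step 2: the drift.* For $D=\operatorname{diag}(d_1,d_2,d_3)$ with $d_1d_2d_3=1$, acting on $x$ only,
$$D_*F=(D^2f(x),\ D^{-1}x).$$
Taking $D=\operatorname{diag}(n^2,n^{-1},n^{-1})$ and $\delta_n=n^{-4}$ in (6) gives $(\sigma_1x_2x_3e_1,0)$. Conjugation by a quarter turn of $x$ about $e_1$ reverses its sign. The two cyclic analogues are treated in the same way.

Taking $D=\operatorname{diag}(n^{-2},n,n)$ and $\delta_n=n^{-2}$ gives
$$(\sigma_2x_3x_1e_2+\sigma_3x_1x_2e_3,\ x_1e_1).$$
This field is complete, because $x_1$ is constant and the remaining equations are linear. Subtracting two of the terms already obtained leaves $(0,x_1e_1)$. A half turn of $x$ about $e_3$ reverses its sign. By cyclic symmetry, all six terms of $F$ are available with both signs. Hence $\pm F$ are available.

*Step 3: arbitrary maps.* Let $\Phi=(\phi,g)\in\mathcal G$. After a translation, assume $\phi(0)=0$. The smooth path
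$$\Phi_s=(\phi(sx)/s,\ g(sx)),\qquad 0\le s\le1,$$
lies in $\mathcal G$ and starts at $\Phi_0=(D\phi(0)x,g(0))\in\mathcal A$. The maps $\Phi_s\circ\Phi_0^{-1}$ form the flow of a smooth field $(v_s,a_s)$ with $\operatorname{div}v_s=0$.

Write $v_s$ as a curl, and approximate its potential and $a_s$ by polynomials in $(s,x)$. By Lemma 3, the flow is approximated on any given compact set by that of a time-varying combination of finitely many elements of $\mathfrak L$.

Cut off $F$ and the $(e_i,0)$ outside a neighborhood of the resulting trajectories, and apply (F2) and then (F1). The approximation is uniform in time, so the approximating trajectories stay where the fields are unchanged. Thus $\Phi\circ\Phi_0^{-1}$ is a limit of products of flows of $\pm F$ and $\pm(e_i,0)$. Therefore $\mathcal A=\mathcal G$.

Finally, choose flow maps $\Psi_n\to\Phi\circ e^{-TF}$ with durations $\delta_n\to0$. The flow maps $\Psi_n\circ e^{(T-\delta_n)F}$ have duration $T$ and converge to $\Phi$. ∎

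The next lemma supplies a *waiting torque*, which almost restores every slowly rotating state.

**Lemma 5.** *For every $m\ge1$, there are a constant $c$ and a piecewise constant torque of some duration $T_0>0$ whose flow map satisfies*
$$\|\phi(x)-x\|+d(g(x),I)\le c\|x\|^{m+1},\qquad\|x\|\le1. \tag{7}$$

*Proof.* Let $\mathcal M$ be the set of $m$-jets at $x=0$ of pairs $(\phi,g)$ with $\det D\phi=1+O(\|x\|^m)$. It is a finite-dimensional manifold with three factors: the value $\phi(0)$, the Lie group of jets of $\phi-\phi(0)$, and the jets of maps into $\mathbb{SO}(3)$. The Lie algebra of the second factor consists of the divergence-free polynomial fields of degree at most $m$ that vanish at zero.

Composition with flow maps lifts (1) to $\mathcal M$. At the jet of $(\phi,g)$, a field $(v,a)$ induces the jet of $(v\circ\phi,\ g[a\circ\phi]_\times)$. Polynomial fields with $\operatorname{div}v=0$ give every tangent vector. By Lemma 3, the lifted system satisfies the hypothesis of (F3).

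Applying (F3) in reverse time gives a nonempty open set $O\subset\mathcal M$ whose points can be steered exactly to the identity jet by piecewise constant torques. These points are jets of inverse flow maps, and hence of elements of $\mathcal G$. By Lemma 4, some torque of duration one steers the identity jet into $O$. Following it by the return torque gives a flow map with the identity $m$-jet. Taylor's theorem gives (7). ∎

### B. Controller with Optimal Accuracy

The design consists of a probe and a compression.

The probe uses $\gamma_0=I$ and continuous maps $\gamma_1,\dots,\gamma_{N-1}:[-W,W]\to\mathbb{SO}(3)$. They are chosen so that $\gamma_1(x_1),\dots,\gamma_{N-1}(x_1)$ are independent uniform rotations when $x$ is uniform on $B_W$. To construct them, first apply the distribution function of $x_1$. Next apply Hilbert's continuous measure-preserving curve $[0,1]\to[0,1]^{3(N-1)}$. Finally, send each triple $(s_1,s_2,s_3)$ to the rotation with $ZYZ$ Euler angles $(2\pi s_1,\arccos(1-2s_2),2\pi s_3)$.

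The compression is the volume-preserving map
$$\phi_\alpha(x)=\Big(\alpha(x_1),\ \frac{x_2}{\sqrt{\alpha'(x_1)}},\ \frac{x_3}{\sqrt{\alpha'(x_1)}}\Big), \tag{8}$$
where $\alpha$ is an increasing smooth diffeomorphism of $\mathbb R$ selected from the readings.

**Theorem 2.** *Let the body be triaxial. Fix $W,t,\varepsilon>0$ and a reference, and let $N=\lceil t/h\rceil$. There is a controller for which every run satisfies*
$$d(R(t),R_d(t))<\rho+\varepsilon,\qquad\|\Omega(t)-\Omega_d(t)\|<WP_N^{1/3}+\varepsilon. \tag{9}$$
*Its torque is piecewise constant, independent of the readings up to time $(N-1)h$, and chosen from a finite list on the remaining interval. With $(\hat R,\hat\Omega)=(R_d,\Omega_d)$, the observation errors obey the same bounds. Hence the infimal worst-case errors at time $t$ are exactly $\rho$ and $WP_N^{1/3}$.*

*Proof.* Put $w=WP_N^{1/3}+\varepsilon/2$. By Lemma 1, choose $\delta>0$ with $W^3P_N(\delta)<w^3$.

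*Probe.* Approximate each $\gamma_k(x_1)$ on $B_W$ by a smooth map into $\mathbb{SO}(3)$. On each sampling interval, apply Lemma 4 to the desired cumulative map composed with the inverse of the flow map already produced. This gives a torque on $[0,(N-1)h]$ whose cumulative flow maps satisfy
$$d(g_k(x),\gamma_k(x_1))\le\delta,\qquad x\in B_W,\quad 0\le k<N.$$
Fix readings $y_0,\dots,y_{N-1}$. A compatible initial state $(R_0,x)$ has $R_0\gamma_k(x_1)\in C_\delta(y_k)$ for all $k$. Thus $x_1$ belongs to the compact set
$$\Sigma=\Big\{s\in[-W,W]:\bigcap_{k<N}C_\delta(y_k)\gamma_k(s)^\top\ne\emptyset\Big\}.$$
Multiplying all $G_k$ on the right by $G_0^\top$ shows that fixing $G_0=I$ does not change the probability defining $P_N(\delta)$. So $x_1\in\Sigma$ on at most a fraction $P_N(\delta)$ of $B_W$. Equivalently,
$$\int_\Sigma(W^2-s^2)\,ds\le\tfrac43W^3P_N(\delta)<\tfrac43w^3 .$$

*Compression.* Since $\Sigma$ is compact, there is a smooth positive function $\beta$ with $\beta(s)>W^2-s^2$ on $\Sigma$ and $\int_{-W}^W\beta<\frac43w^3$. Solve
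$$(w^2-\alpha^2)\alpha'=\beta$$
with $\alpha(-W)$ slightly larger than $-w$. Because $\int_{-w}^w(w^2-a^2)\,da=\frac43w^3$, the solution stays in $(-w,w)$ on $[-W,W]$. Extend it to an increasing diffeomorphism of $\mathbb R$. For $x\in B_W$ with $x_1\in\Sigma$,
$$\|\phi_\alpha(x)\|^2\le\alpha^2+\frac{W^2-x_1^2}{\alpha'}<\alpha^2+\frac\beta{\alpha'}=w^2 .$$

Choose $S$ such that $C(y_0)$ lies within distance $\rho$ of $S$. The element
$$(R_0,x)\mapsto\big(R_0S^\top R_d(t),\ \phi_\alpha(x)+\Omega_d(t)\big)$$
of $\mathcal G$ gives errors at most $\rho$ and $w$ for every compatible initial state. By Lemma 4, a torque on $((N-1)h,t]$ brings the cumulative flow map within $\varepsilon/2$ of this element on $\mathbb{SO}(3)\times B_W$. This proves (9).

*Finite list.* Compatibility of initial states and readings is a closed relation between compact sets, while (9) is an open condition. The torque chosen for one sequence of readings therefore works on a closed neighborhood of that sequence in $\mathcal Y^N$. Finitely many of these neighborhoods cover $\mathcal Y^N$. Use the torque of the first one that contains the readings. ∎

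### C. Controller with Optimal Convergence Rate

Theorem 2 constrains only the final state, whereas a PPF must hold at all times. Consider detumbling, with $\Omega_d=0$, and fix $\kappa>1$ and $\xi^\infty>0$. Call $\ell>0$ *attainable* if there is a constant $c$ such that, for every $W\ge1$, some controller guarantees
$$\|\Omega(t)\|\le cW^\kappa e^{-\ell t}+\xi^\infty\qquad\text{for all }t\ge0. \tag{10}$$
The right side is the PPF of [1], [5] with $\xi^0-\xi^\infty=cW^\kappa$. The constant $c$ may depend on all the data except $W$. Put
$$\ell^*=\frac1{3h}\ln\frac1p .$$

**Theorem 3.** *Let $\kappa>1$ and $\xi^\infty>0$.*

1. *For every inertia matrix, no $\ell>\kappa\ell^*$ is attainable. This remains true if $\|\Omega\|$ in (10) is replaced by the observation or tracking error of the angular velocity.*
2. *For a triaxial body, every $\ell\in(0,\kappa\ell^*)$ is attainable, with a piecewise constant torque satisfying $\|\tau(t)\|\le(cW^\kappa e^{-\ell t})^2$.*

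*Proof.* 1) By Theorem 1 and Lemma 1, the worst-case error at time $t$ is at least $Wp^{(N-1)/3}\ge We^{-\ell^*t}$. At $t=\kappa\ln W/\ell$, (10) would give $W^{1-\kappa\ell^*/\ell}\le c+\xi^\infty$. This fails for large $W$.

2) By Lemma 1, fix $N$ such that
$$P_N^{1/3}<q:=e^{-\ell Nh/\kappa}<1 .$$
Apply Theorem 2 with unit sampling period, unit speed bound and $t=N$. This gives a *basic controller* that achieves $\|\Omega(N)\|<q$ from every initial attitude.

*Tolerance.* We claim that, for some $\varepsilon_0\in(0,1]$, this conclusion survives jumps of size at most $\varepsilon_0$ in both $R$ and $\Omega$ at the times $1,\dots,N$. Each jump occurs before the reading at that time.

Otherwise, take failing runs with jumps tending to zero. Along a subsequence, the initial states and the readings converge, and the same closed neighborhood in the finite list is selected. The limit is a run without jumps whose readings lie in that neighborhood and which uses its torque. It has $\|\Omega(N)\|\ge q$, a contradiction. Since the list is finite, all runs with such jumps satisfy $\|\Omega\|,\|\tau\|\le M$ for some constant $M$.

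*Scaling and waiting.* System (1) is invariant under
$$(R(t),\Omega(t),\tau(t))\mapsto(R(rt),\ r\Omega(rt),\ r^2\tau(rt)). \tag{11}$$
Suppose $\|\Omega\|\le r$ at a sampling time, where $r\ge\max\{1,2/h\}$. Begin each of the next $N$ sampling intervals with the corresponding torque of the basic controller, scaled by $r$. This takes time $1/r$.

Fix an integer $m>\kappa/(\kappa-1)$. Fill the rest of each interval with $L=\lceil r^\kappa\rceil$ copies of the waiting torque of Lemma 5, scaled by
$$\lambda=\frac{LT_0}{h-1/r}.$$
The ratio $\lambda/r^\kappa$ is bounded above and below by positive constants. One copy has flow map $(\lambda\phi(x/\lambda),g(x/\lambda))$. While $\|x\|\le(M+1)r\le\lambda$, (7) shows that it changes $x/r$ and $R$ by $O((r/\lambda)^m)$. The total change over $L$ copies is
$$O\big(r^{\kappa-m(\kappa-1)}\big),$$
which tends to zero as $r\to\infty$.

Choose $r_0\ge\max\{1,2/h\}$ so that, for $r\ge r_0$, this total is at most $\varepsilon_0$ and $(M+1)r\le\lambda$. Induction over the copies then justifies the bound $\|x\|\le(M+1)r$ at the start of each one. In the scaled variables, waiting acts as one of the permitted jumps. Hence, for $r\ge r_0$, a stage of duration $Nh$ takes every velocity in $B_r$ into $B_{qr}$. By (11), throughout the stage,
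$$\|\Omega\|=O(r^\kappa),\qquad\|\tau\|=O(r^{2\kappa}). \tag{12}$$

*Iteration.* Run stages with $r=Wq^j$, $j=0,1,\dots$, as long as $r\ge r_0$. During stage $j$,
$$r^\kappa=W^\kappa e^{-\ell jNh}\le e^{\ell Nh}W^\kappa e^{-\ell t}.$$
So (12) gives both required bounds.

At the first $j$ with $Wq^j<r_0$, apply Theorem 2 with speed bound $r_0$. By Lemma 1, a fixed number of samples suffices to reach
$$\|\Omega\|\le\xi^\infty\min_iJ_i/\max_iJ_i .$$
The duration, velocity and torque of this last maneuver are bounded independently of $W$. Since $Wq^j\ge\min\{1,qr_0\}$, the quantity $W^\kappa e^{-\ell t}$ is bounded below during it, also independently of $W$. Enlarging $c$ therefore covers this maneuver. Afterwards set $\tau=0$. Conservation of $\|J\Omega\|$ keeps $\|\Omega\|\le\xi^\infty$. ∎

**Remark 2.** For the quaternion sensor, $\xi^\infty=0$ is impossible. Suppose $\|\Omega(t)\|\le\xi(t)$ in all runs, and choose $N$ with $\int_{Nh}^\infty\xi<\nu/2$. Take the readings and the set $X$ from the proof of Theorem 1, and cover $\mathbb{SO}(3)$ by finitely many balls of radius $\nu/2$. A subset of $X$ of positive volume has compatible runs with $R(Nh)$ in one of these balls. Its center remains an admissible reading for these runs forever. Under that reading, their velocities fill a set of constant positive volume, which contradicts the integrability of $\xi$.

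## V. Numerical Results

This section evaluates the formulas; no simulation is involved. The inertia $J=\operatorname{diag}(0.016,0.015,0.03)$ used in [1] is triaxial. For a quaternion sensor with $\nu=0.2$ rad, Lemma 2 gives $p\approx4.24\times10^{-4}$ and the following values.

| Samples $N$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Infimal velocity error divided by $W$ | 1 | 0.150 | 0.0168 | 0.00167 | 0.000157 |

These values depend neither on the sampling period nor on the three distinct moments. The critical rate is $\ell^*\approx2.59/h$. At the 200 Hz used in [1], this is about $518\ \mathrm{s}^{-1}$. If the first two moments were equal, the error at time $t$ could not fall below $\min\{W,0.2/t\}$.

A single unit direction measured with angular error at most $0.2$ rad has $p=\sin^2(0.1)$ and $\rho=\pi$. No nontrivial attitude guarantee is then possible. Nevertheless, the optimal angular velocity error of the triaxial body decays with exponent $\ell^*\approx1.54/h$.

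## VI. Conclusion

For a triaxial rigid body with known inertia, unconstrained torque and no disturbance, conservation of volume determines the best guaranteed angular velocity accuracy exactly. It also determines the supremal decay rate of a detumbling PPF whose initial width has order $W^\kappa$, for every $\kappa>1$.

The lower bounds apply unchanged to controllers with limited torque, memory or computation. The matching controllers are existence results, and no explicit bound on their constants or switching complexity is given. Attainability at the critical rate, the case $\kappa=1$, and the exact error under a fixed torque limit are not settled here.
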